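# Near-Optimal Robust Regional Pole Assignment of Descriptor Systems via Derivative State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure the robustness of a pole assignment by the largest complex perturbation of the system pencil that keeps all closed-loop poles in a given region. We then compare derivative state feedback with the best linear dynamic controller of any order. Gains are unrestricted, and the number of poles in each component of the region is free. For $N$ sufficiently small discs, proportional plus derivative feedback is optimal within the factor $N+1$, or a larger explicit factor for real feedback with nonreal centres. No factor below $N/2$ is possible. For a bounded convex region with analytic boundary of positive curvature, it is optimal within a constant factor. For any finite union of separated analytic Jordan domains, feedback of $J$ derivatives attains the fraction $1-C\rho^J$ of the optimum, with $\rho<1$. All constants are independent of the system, its order and its number of inputs. Real feedback requires a symmetric region and a necessary parity condition.

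## 1 Introduction

We study the descriptor system
$$E\dot x=Ax+Bu,\tag{1}$$
where $E,A\in\mathbb F^{n\times n}$, $B\in\mathbb F^{n\times m}$, $\operatorname{rank}B=m<n$, and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Put $k=n-m$. When (1) is strongly controllable, proportional plus derivative (PD) state feedback can regularize it and assign its poles [3]. Robust pole assignment spends the remaining freedom on making the poles insensitive to errors in $E$ and $A$.

Existing methods minimize eigenvector or eigenvalue condition numbers [6, 17], or a departure from normality [12, 16]. The Schur method of Guo [12], which is our starting point, justifies its objective by a Henrici-type theorem [7]. That theorem bounds the distance from a perturbed pole to the nearest assigned one. Two questions remain. How well can PD feedback control this distance itself? Would further derivatives, or a dynamic compensator, do much better?

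Let $\Omega$ be an open subset of the Riemann sphere. The *radius* of a controller is the supremum of the $r$ such that all closed-loop poles lie in $\Omega$ for every complex perturbation with $\|[\Delta E\ \ \Delta A]\|_2\le r$. It is zero if there is no such $r$. This is a stability radius in the sense of [13]. A closed loop with identically zero determinant is regarded as having poles everywhere.

**Regional robust pole assignment.** For $J\ge1$, find the supremum $r_J$ of the radii of the feedbacks
$$u=F_0x+F_1\dot x+\dots+F_Jx^{(J)},\qquad F_j\in\mathbb F^{m\times n}.\tag{2}$$
The closed-loop determinant has degree at most $k+Jm$, and a deficiency in degree counts as poles at infinity.

Thus $r_1$ is the optimum for PD feedback. Our benchmark $r_\infty$ is the supremum over all controllers $D_u(\frac d{dt})u=D_x(\frac d{dt})x$ with complex polynomial matrices $D_u$ and $D_x$ of sizes $m\times m$ and $m\times n$. For these controllers we constrain only the finite poles, so $r_J\le r_\infty$.

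For a set $\mathfrak L$ of $N$ distinct desired poles, finite or infinite, let $\Omega_\delta$ be the union of the open chordal discs of radius $\delta$ about them. In contrast to [12], the nominal poles may lie anywhere in the region, and we do not prescribe how many lie in each disc.

For standard systems and a half-plane, static state feedback is as good as dynamic feedback [15]. For convex regions described by matrix inequalities, sufficient conditions for robust pole clustering are given in [4]. In operator theory, static feedback corresponds to a one-sided inverse satisfying the resolvent identity, and the existence of such inverses is studied in [1, 2]. We know of no earlier comparison with the dynamic optimum, uniform in the system, beyond discs and half-planes.

We prove the following, with the symmetry and parity conditions of Section 2 when $\mathbb F=\mathbb R$.

* For $\Omega_\delta$ with $\delta\le\delta_0(\mathfrak L)$, we have $r_1\ge r_\infty/(N+1)$ if $\mathbb F=\mathbb C$ or all desired poles are real. Otherwise the factor is $2N^2/\sigma^2+1$, where $\sigma$ is the least chordal distance from a nonreal desired pole to its conjugate.
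* For a bounded convex region with analytic boundary of positive curvature, $r_1\ge r_\infty/C(\Omega)$.
* For a finite union of analytic Jordan domains with disjoint closures, $r_J\ge(1-C\rho^J)r_\infty$, where $C$ and $\rho<1$ depend only on $\Omega$.
* For $N$ sufficiently small discs, the worst-case number of derivatives needed for near-optimality is of order $N$.

No controllability assumption is needed. The proofs borrow maximal-volume selection [10] and indefinite spectral factorization [11]. The use of multivalued frames on several curves is modelled on Widom's scalar theory of extremal polynomials [18].

Section 2 collects the tools. Section 3 constructs the feedbacks, Section 4 gives examples that limit possible improvements, and Section 5 concludes.

## 2 Notations and Preliminaries

Norms are Euclidean or spectral unless indicated, and $\mathbb T$ is the unit circle. A point $\lambda=\alpha/\beta$ of the sphere is represented by $z=(\alpha,\beta)^\top$. For unit representatives the chordal distance is $|\alpha\beta'-\beta\alpha'|$. We count $\infty$ as real. A *form* is a homogeneous polynomial in $z$.

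Throughout, $\Omega=\Omega_1\cup\dots\cup\Omega_N$, where the $\Omega_i$ are Jordan domains with analytic boundaries and disjoint closures. Its complement is $\Omega^c$. When $\mathbb F=\mathbb R$ we always assume:

**(R)** $\Omega$ is symmetric under conjugation, and either $\Omega$ contains a real point or $k+Jm$ is even.

The parity condition is necessary for $r_J>0$, since a real form of odd degree has a real zero.

Let $[Q_1\ Q_2]$ be unitary over $\mathbb F$, with $Q_1$ spanning the range of $B$. Define
$$L(z)=Q_2^*(\alpha E-\beta A).$$
A *right inverse* is a rational $n\times k$ matrix $R(z)$, homogeneous of degree $-1$ and without poles in $\Omega^c$, such that $LR=I_k$. Write $\|R\|_\Omega$ for the maximum of $\|z\|\,\|R(z)\|$ on $\Omega^c$. The logarithm of this function is subharmonic, so the maximum is attained on $\partial\Omega$.

**Lemma 1.** *If $0<r<r_\infty$, there is a right inverse over $\mathbb F$ with $\|R\|_\Omega\le1/r$.*

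**Proof.** Take a controller of radius greater than $r$. Let $M(\lambda)$ be the leading $n\times n$ block of
$$\begin{bmatrix}\lambda E-A&-B\\-D_x(\lambda)&D_u(\lambda)\end{bmatrix}^{-1}.$$
For finite $\lambda\in\Omega^c$, the matrix $I+(\lambda\Delta E-\Delta A)M(\lambda)$ is nonsingular for all perturbations of norm at most $r$. Here $\lambda\Delta E-\Delta A$ ranges over all matrices of norm at most $r\sqrt{1+|\lambda|^2}$. Hence $\sqrt{1+|\lambda|^2}\,\|M(\lambda)\|\le1/r$.

Set $R(z)=\beta^{-1}M(\alpha/\beta)Q_2$. Then $LR=I$. If $\infty\in\Omega^c$, the bound extends there, because $\Omega^c$ has no isolated points. For $\mathbb F=\mathbb R$, average $R(z)$ and $\overline{R(\bar z)}$. ∎

Scaling $(E,A)$ by a positive number scales all radii by that number. We use this freely, together with the following known facts.

**(F1)** (Bounded real lemma [19].) Let $f$ be a rational matrix with $f(\infty)=0$ and $\sup_{|\zeta|\ge1}\|f(\zeta)\|<1$. It has a minimal realization $f=X(\zeta I-U)^{-1}Y$, real if $f$ is real, with
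$$\left\|\begin{bmatrix}U&Y\\X&0\end{bmatrix}\right\|<1.\tag{3}$$

**(F2)** [8] Every subspace of $\mathbb F(\lambda)^{1\times n}$ has a polynomial basis whose rows, after homogenization, are independent at every $z\ne0$.

**(F3)** [9] A block Toeplitz operator with absolutely summable coefficients that is invertible on $\ell^2$ is invertible on $\ell^1$.

**(F4)** [5, Theorem 1] A holomorphic vector bundle on a compact connected Riemann surface with nonempty smooth boundary has a unique flat Hermitian metric with given smooth boundary values. This metric is smooth up to the boundary.

**(F5)** (Hörmander's estimate [14].) In a flat Hermitian bundle over an open subset of the unit disc, $\bar\partial v=\omega$ has a solution with $\|v\|_{L^2}\le C\|\omega\|_{L^2}$, where $C$ is absolute.

The scalar proof of (F5) applies in flat unitary frames, whatever the rank. With weight $e^{-|\xi|^2}$, integration by parts gives $\|\bar\partial^*\varphi\|\ge\|\varphi\|$ for test sections $\varphi$, and duality gives $v$.

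## 3 Solving the regional problem via right inverses

### 3.1 The parametric solution

The next lemma converts a right inverse with few poles into a feedback.

**Lemma 2.** *Let $R$ be a right inverse over $\mathbb F$. Suppose that a nonzero form $p$ of degree at most $k+Jm$ is a common denominator of its $k\times k$ minors. Then $r_J\ge1/\|R\|_\Omega$.*

**Proof.** By (F2), the left null space of $R$ has a basis matrix $K(z)$ of rank $m$ at every $z\neq 0$, whose rows are forms of degrees $\nu_1,\dots,\nu_m$. Its maximal minors are coprime and, up to sign, proportional to the complementary minors of $R$. Thus $\sum\nu_i\le\deg p-k\le Jm$.

On $\Omega^c$, the equation $Kx=0$ implies $x=RLx$. So for fixed $0<r<1/\|R\|_\Omega$,
$$\begin{bmatrix}L(z)+\Delta\\K(z)\end{bmatrix}\text{ is nonsingular for all unit }z\in\Omega^c\text{ and }\|\Delta\|\le r.\tag{4}$$
By compactness, (4) survives uniformly small changes of $K$.

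Multiply one row by a form over $\mathbb F$ with zeros in $\Omega$, so that $\sum\nu_i=Jm$. This is possible also when $\mathbb F=\mathbb R$ and $\Omega$ has no real point. In that case (4) forces $k+\sum\nu_i$ to be even, so by (R) the missing degree is even.

Suppose that two rows $K_1,K_2$ have $\nu:=\nu_1-\nu_2-1\ge1$. Write $K_1=\beta a-\alpha^\nu b$, where $a,b$ are rows of forms, and replace the two rows by
$$\alpha^\nu K_2+\epsilon a,\qquad \beta K_2+\epsilon b.$$
Their degrees are $\nu_1-1$ and $\nu_2+1$. At each $z$ they span the same space as
$$K_1,\qquad K_2+\epsilon\,\frac{\bar\alpha^\nu a+\bar\beta b}{|\alpha|^{2\nu}+|\beta|^2}.$$
So (4) persists for small $\epsilon\ne0$. Repeating this step makes all row degrees equal to $J$.

Now take $\sum F_j\lambda^j=-\tau(Q_1^*B)^{-1}K(\lambda,1)$, and put $\Delta(z)=\alpha\Delta E-\beta\Delta A$. The perturbed poles are the zeros of
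$$\det\begin{bmatrix}L(z)+Q_2^*\Delta(z)\\K(z)+\tau^{-1}\beta^{J-1}Q_1^*(\alpha E-\beta A+\Delta(z))\end{bmatrix}.$$
By (4), the radius is at least $r$ for large $\tau$. ∎

**Note.** For a strongly controllable system, some PD feedback gives a closed-loop determinant of degree $\operatorname{rank}[E\ B]$ [3]. Hence almost all do, and these closed loops have index at most one. Requiring that index therefore does not change $r_1$.

### 3.2 Assigning the poles to small discs

**Theorem 3.** *Let $\mathfrak L=\{\lambda_1,\dots,\lambda_N\}$ consist of distinct points. Put $g=1$ if $\mathbb F=\mathbb C$ or all $\lambda_i$ are real. Otherwise put $g=2N/\sigma^2$, where $\sigma$ is the least chordal distance from a nonreal $\lambda_i$ to $\bar\lambda_i$. There is $\delta_0>0$, depending only on $\mathfrak L$, such that for $\Omega=\Omega_\delta$ with $\delta\le\delta_0$ and every system (1),*
$$r_1\ge\frac{r_\infty}{gN+1}.$$
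*For $\mathbb F=\mathbb R$ we assume (R) with $J=1$.*

Whenever $\Omega=\Omega_\delta$, the constants in $O(\cdot)$ and the meaning of "small $\delta$" depend only on $\mathfrak L$.

**Proof.** Let $a_i$ be a unit representative of $\lambda_i$, and let $b_i\perp a_i$ be a unit vector. Put $t=\delta/\sqrt{1-\delta^2}$. Then $\Omega_i=\{a_i+t\zeta b_i:|\zeta|<1\}$. If $\mathbb F=\mathbb R$, we make conjugate choices for conjugate poles and real choices for real poles, here and below.

*Realization.* Take $0<r<r_\infty$ and $R$ from Lemma 1. Partial fractions give a unique decomposition $R=\sum R_i$, where $R_i$ has degree $-1$ and poles only in $\Omega_i$. The function $f_i(\zeta)=R_i(a_i+t\zeta b_i)$ vanishes at $\infty$. With $\gamma=\max_i\sup_{|\zeta|\ge1}\|f_i\|$, the Schwarz lemma gives
$$\|R_i(z)\|\le\gamma t/|b_i^*z|\qquad(z\notin\Omega_i).\tag{5}$$
Evaluating $R_i=R-\sum_{l\ne i}R_l$ on $\partial\Omega_i$ yields $\gamma\le1/r+O(\delta)\gamma$, that is,
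$$\gamma\le(1+O(\delta))/r.\tag{6}$$
Scale the system so that $\gamma<1$ and $r=1+O(\delta)$.

By (F1), $f_i=X_i(\zeta I-U_i)^{-1}Y_i$ on a state space $\mathcal H_i$. Define
$$T_i(z)=t^{-1}(b_i^*z)I-(a_i^*z)U_i,\qquad\Xi_i=tL(b_i)X_i.$$
Then $R_i=X_iT_i^{-1}Y_i$ and
$$L(z)X_i=\Xi_iT_i(z)+(a_i^*z)\big(L(a_i)X_i+\Xi_iU_i\big).$$
The function $LR_i=I-\sum_{l\ne i}LR_l$ has no poles, so it is constant. Hence $(L(a_i)X_i+\Xi_iU_i)(\zeta I-U_i)^{-1}Y_i$ is constant, and therefore zero. Its first factor vanishes by minimality.

On $\mathcal H=\bigoplus\mathcal H_i$, form the block rows $X,\Xi$, the block column $Y$ and the block diagonal $T$. We have shown that
$$L(z)X=\Xi T(z),\qquad\Xi Y=I.\tag{7}$$

*Reduction.* Lemma 6 in Section 3.5 supplies a subspace $\mathcal M=\bigoplus\mathcal M_i$, with $\mathcal M_i\subset\mathcal H_i$ and $\dim\mathcal M\le n$, and a projection $P$ onto $\mathcal M$. Its blocks $P_{il}:\mathcal H_l\to\mathcal M_i$ satisfy
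$$\Xi P=\Xi,\qquad P_{ii}=\Pi_i,\qquad P_{il}\mathcal M_l=0\ \text{ and }\ \|P_{il}\|\le g\quad(l\ne i),\tag{8}$$
where $\Pi_i$ is the orthogonal projection onto $\mathcal M_i$.

The off-diagonal blocks couple the discs, so we add damping in the coupled directions. Put $G_i=[P_{il}]_{l\ne i}$ and $\Gamma_i=(I+G_iG_i^*)^{-1}$. Define $V:\mathcal M\to\mathcal H$ by
$$(Vv)_l=v_l+\sum_{i\ne l}\frac{t}{b_l^*a_i}\,P_{il}^*\Gamma_i\Pi_iU_iv_i,\tag{9}$$
and set
$$\Lambda(z)=PT(z)V,\qquad\widetilde R(z)=XV\Lambda(z)^{-1}PY.\tag{10}$$

By Lemma 7 in Section 3.5, the square pencil $\Lambda$ is nonsingular on $\partial\Omega$. It remains so when every $U_l$ is replaced by $\theta U_l$ with $0\le\theta\le1$. For $\theta=0$ all its eigenvalues are centres of discs. By continuity, all eigenvalues of $\Lambda$ lie in $\Omega$.

By (7) and (8), $L\widetilde R=\Xi PTV\Lambda^{-1}PY=I$. The matrix $\widetilde R$ is defined over $\mathbb F$. Jacobi's identity for the minors of an inverse and the Cauchy–Binet formula show that $\det\Lambda$ is a common denominator of its minors. This form has degree at most $n$.

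Lemma 7 also gives
$$\|\widetilde R\|_\Omega\le\sqrt{1+(gN+\tfrac12)^2}+O(\delta).$$
The square root is strictly less than $gN+1$. Thus $r\|\widetilde R\|_\Omega\le gN+1$ for small $\delta$. Apply Lemma 2 and let $r$ increase to $r_\infty$. ∎

### 3.3 Assigning the poles to a convex region

**Theorem 4.** *Let $\Omega\subset\mathbb C$ be bounded and convex, with analytic boundary of positive curvature, and symmetric if $\mathbb F=\mathbb R$. There is a constant $C$, depending only on $\Omega$, such that $r_1\ge r_\infty/C$ for every system (1).*

**Proof.** Write $L(\lambda)=\lambda E_2-A_2$. Take $R$ from Lemma 1, scaled so that $r=1$, and write $R(\lambda)=R(\lambda,1)$. Let $\varphi$ be a Riemann map from the unit disc onto $\Omega$, real if $\mathbb F=\mathbb R$. It extends conformally to $|\zeta|\le s$ for some $s>1$.

The function $R(\varphi(\zeta))\varphi'(\zeta)$ is bounded on $1\le|\zeta|\le s$ in terms of $\Omega$. By Cauchy's estimates on $|\zeta|=s$, so is the nonnegative part of its Laurent series on $\mathbb T$. The negative part is rational, so by (F1) it equals $C_0X(\zeta I-U)^{-1}Y$ with $C_0=C_0(\Omega)$.

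Put $T=\varphi(U)$. Cauchy's formula gives $R(\lambda)=C_0X(\lambda I-T)^{-1}Y$. The pair $(T,Y)$ is controllable, because $U$ is a polynomial in $T$. As in (7), with $\Xi=E_2X$,
$$L(\lambda)X=\Xi(\lambda I-T),\qquad C_0\Xi Y=I.$$
Let the $k$ columns of $V$ be an orthonormal basis of the range of $\Xi^*$. Put
$$\Lambda=V^*(\lambda I-T)V,\qquad\widetilde R=C_0XV\Lambda^{-1}V^*Y.$$
Since $\Xi=\Xi VV^*$, we have $L\widetilde R=I$.

Given a finite $\lambda\notin\Omega$, choose a boundary point $\varphi(\zeta_0)$ whose outer unit normal $\nu$ satisfies $\operatorname{Re}\bar\nu(\lambda-\varphi(\zeta_0))\ge0$. Positive curvature provides $c=c(\Omega)>0$ such that, on $\mathbb T$,
$$\operatorname{Re}\bar\nu(\lambda-\varphi(\zeta))\ge c|\zeta-\zeta_0|^2=2c\operatorname{Re}(1-\bar\zeta_0\zeta).$$
By von Neumann's inequality, the Hermitian parts satisfy $\operatorname{Re}\bar\nu(\lambda I-T)\succeq2c\operatorname{Re}(I-\bar\zeta_0U)$. The right side dominates both $c(I-U^*U)\succ cX^*X$ and $c(I-UU^*)\succ cYY^*$.

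Hence $\Lambda(\lambda)$ is nonsingular. The vector $h=V\Lambda^{-1}V^*Yw$ satisfies $h^*(\lambda I-T)h=h^*Yw$, so
$$c\max(\|Xh\|,\|Y^*h\|)^2\le\|Y^*h\|\,\|w\|.$$
Thus $\|\widetilde R(\lambda)\|\le C_0/c$. As $\partial\Omega$ is bounded, $\|\widetilde R\|_\Omega\le C$. Apply Lemma 2 with the homogenization of $\det\Lambda$, which has degree $k$. ∎

### 3.4 Assigning the poles to a general region

**Theorem 5.** *Let $\Omega$ be a finite union of analytic Jordan domains with disjoint closures. There are $C$ and $\rho<1$, depending only on $\Omega$, such that*
$$r_J\ge(1-C\rho^J)\,r_\infty$$
*for every system (1) and every $J\ge1$. Moreover, there is an absolute constant $c_0$ such that $r_J\ge(1-\delta)r_\infty$ whenever $\Omega=\Omega_\delta$, $\delta\le\delta_0(\mathfrak L)$ and $J\ge c_0N$. For $\mathbb F=\mathbb R$, both statements assume (R).*

**Proof.** Near each boundary curve we construct a controller that continues analytically across the curve. We truncate its Laurent series and then glue the pieces.

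Fix $0<\varepsilon<1$, an integer $j\ge1$, and $0<r<r_\infty$. Scale the system so that $r=1/(1-\varepsilon)$. Lemma 1 gives a right inverse $R_0$ with $\|R_0\|_\Omega\le1-\varepsilon$. Below, $C$ denotes constants depending only on $\Omega$.

*Step 1: coordinates and frames.* There are $s>1$ and holomorphic maps $\psi_i:\{|\zeta|<s^4\}\to\mathbb C^2\setminus\{0\}$ with the following properties. As maps to the sphere they are injective, have disjoint images, and send the unit disc onto $\Omega_i$. Also $\|\psi_i\|=1$ on $\mathbb T$. To obtain them, continue the Riemann maps across $\mathbb T$, lift them, and divide by zero-free holomorphic functions with the required boundary modulus. For $\mathbb F=\mathbb R$ choose them symmetrically.

On $\Omega^c$ the spaces $\ker L(z)$ form a holomorphic bundle of rank $m$. By (F4) it has a flat norm $|\cdot|_\flat$ that is Euclidean on $\partial\Omega$. A flat unitary frame is a multivalued holomorphic $n\times m$ matrix $\Phi$, whose branches differ by constant unitary right factors. The maximum principle gives $\|\Phi\|\le1$.

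Write the monodromy of $\Phi\circ\psi_i$ as $\exp(2\pi\mathrm iM_i)$, with $M_i$ Hermitian and $0\preceq M_i\prec I$. On $1\le|\zeta|<s^4$ define the single-valued functions
$$\Phi_i=(\Phi\circ\psi_i)\,\zeta^{-M_i-jI},\qquad W_i=[\Phi_i\ \ R_0\circ\psi_i].$$
Put $L_i=L\circ\psi_i$. Then $W_i$ is nonsingular, $L_iW_i=[0\ I]$, and $\|W_i\|\le C$ for $|\zeta|\le s^3$. Moreover $\|\Phi_i\|\le1$, $\Phi_i^*\Phi_i=I$ on $\mathbb T$, and
$$|\zeta|^{-j-1}\|a\|\le|\Phi_ia|_\flat\le|\zeta|^{-j}\|a\|.\tag{11}$$

*Step 2: local controllers.* Apply Lemma 8 of Section 3.5 to $W_i$. It gives $\Psi_i$ and $\Theta_i=[\Theta_{i1}\ \Theta_{i2}]$. Put $K_i=\Theta_iW_i^{-1}$. On $\mathbb T$,
$$\|x\|^2-\|L_ix\|^2\le\|K_ix\|^2,\qquad K_i=\Psi_i^*W_i^*(I-L_i^*L_i).\tag{12}$$
Let $\widehat L_i=\begin{bmatrix}I\\L_i\end{bmatrix}$, and let $\Psi_{i2}$ consist of the last $k$ rows of $\Psi_i$. Then $K_i=\kappa_i\widehat L_i$ on $\mathbb T$, where
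$$\kappa_i(\zeta)=\big[\,(W_i\Psi_i)(1/\bar\zeta)^*\quad-\Psi_{i2}(1/\bar\zeta)^*\,\big].$$
This function is holomorphic in $s^{-4}<|\zeta|<1$, and its norm on $|\zeta|=1/s$ is at most $C\varepsilon^{-1/2}$.

Let $e_i$ be the sum of the Laurent terms of $\kappa_i$ with exponent less than $-j$. Then
$$\|e_i(\zeta)\|\le C\varepsilon^{-1/2}s^{-j}\qquad(|\zeta|\ge1).\tag{13}$$
Set $K_i'=K_i-e_i\widehat L_i$. By Morera's theorem, $\zeta^jK_i'$ extends holomorphically to $|\zeta|<s^4$, being equal to $\zeta^j(\kappa_i-e_i)\widehat L_i$ inside $\mathbb T$.

Assume from now on that $\varepsilon^{-1}s^{-j}\le1/C$ for a large $C$. We have
$$\begin{bmatrix}K_i'\\L_i\end{bmatrix}W_i=\begin{bmatrix}\Theta_{i1}'&*\\0&I\end{bmatrix},\qquad\|\Theta_{i1}'-\Theta_{i1}\|\le\|e_i\|<1.\tag{14}$$
By Lemma 8(b), this matrix is nonsingular on $1\le|\zeta|<s^4$, and $\det\Theta_{i1}'$ has winding number zero on $\mathbb T$.

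*Step 3: an extension operator.* Let $f=(f_i)$, where each $f_i$ is a $\mathbb C^m$-valued Hardy function on $|\zeta|>s$, including $\infty$. We use the norm of $L^2(|\zeta|=s)$. Fix a smooth radial cutoff $\vartheta$ that equals $1$ for $|\zeta|\le s^2$ and $0$ for $|\zeta|\ge s^3$.

Regard $\Phi_if_i$ as the value at $\psi_i(\zeta)$ of a section of $\ker L$ that is homogeneous of degree $-1$. Measure such sections by $|\cdot|_\flat$ at unit representatives, with spherical area. By (11), the differential form $\omega=\sum_i\Phi_if_i\,\bar\partial\vartheta$ has $L^2$ norm at most $Cs^{-2j}\|f\|$.

Let $v$ be the solution of $\bar\partial v=\omega$ of least norm on the interior of $\Omega^c$. It is linear in $f$, and
$$\|v\|_{L^2}\le Cs^{-2j}\|f\|.$$
This follows from (F5) after mapping $\Omega^c$ into the unit disc by a Möbius transformation and multiplying by a linear form $\ell$ with its zero in $\Omega$.

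The section $\mathcal Sf=\sum_i\vartheta\Phi_if_i-v$ is holomorphic outside the discs $\psi_i(|\zeta|\le s)$. Since $v\circ\psi_i$ is holomorphic on $1<|\zeta|<s^2$, the mean value inequality and (11) give, on $|\zeta|=s$,
$$(\mathcal Sf)\circ\psi_i=\Phi_i(f_i-\mathcal E_if),\qquad\|\mathcal E_if\|\le Cs^{-j}\|f\|.\tag{15}$$

*Step 4: gluing.* Fix $w\in\mathbb C^k$. For Hardy functions $y=(y_i)$ on $|\zeta|>s$ vanishing at $\infty$, put
$$f_i=\Theta_{i1}^{-1}(y_i-\Theta_{i2}w),\qquad x=R_0w+\mathcal Sf.$$
Then $Lx=w$ and $\|f\|\le\|y\|+C\varepsilon^{-1/2}\|w\|$. On $|\zeta|=s$,
$$K_i'(x\circ\psi_i)=y_i-\Theta_{i1}\mathcal E_if-e_i\begin{bmatrix}x\circ\psi_i\\w\end{bmatrix}=(y+\mathcal Ay+\mathcal Bw)_i.$$
By (13), (15) and Lemma 8(c), the linear maps $\mathcal A$ and $\mathcal B$ have norms at most $C\varepsilon^{-1}s^{-j}\le\frac12$.

A Neumann series gives a unique $y$ for which all negative Fourier coefficients on the right vanish. For this $y$, the function $K_i'(x\circ\psi_i)$ extends holomorphically to $|\zeta|<s^2$. Write it as $u_i(\zeta)w$. It is the nonnegative part of $(\mathcal Ay+\mathcal Bw)_i$, so $\|u_i\|\le C\varepsilon^{-1}s^{-j}$ on $\mathbb T$.

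The formula
$$x\circ\psi_i=\begin{bmatrix}\zeta^j(K_i'-u_iL_i)\\L_i\end{bmatrix}^{-1}\begin{bmatrix}0\\w\end{bmatrix}\tag{16}$$
continues $x$ meromorphically to the whole sphere. By (14) it has no poles in $\Omega^c$. Hence $x=Rw$ for a right inverse $R$.

On $\mathbb T$, writing $x$ for $x\circ\psi_i$, we have $K_ix=e_i\widehat L_ix+u_iw$. So (12) gives
$$\|x\|^2-\|w\|^2\le\eta^2(\|x\|^2+\|w\|^2),\qquad\eta=C\varepsilon^{-1}s^{-j}<1.$$
Therefore $1/\|R\|_\Omega\ge1-\eta^2$.

If $\mathbb F=\mathbb R$, then $R$ is real. Indeed, the flat metric is unique and hence invariant under conjugation. Each $\Phi_i$ is determined up to a constant unitary right factor, which does not affect $R$. All later steps are uniquely specified and commute with conjugation.

*Step 5: counting poles.* Let $d_i$ be the number of zeros, in the unit disc, of the determinant of the holomorphic matrix inverted in (16). By Jacobi's identity, the form with all these zeros is a common denominator of the minors of $R$. By (14),
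$$d_i=mj-\operatorname{wind}_{\mathbb T}\det W_i.$$

The function $\ell^k\det[\Phi\ R_0]$ has degree zero, has no zeros in $\Omega^c$, and its branches differ by constant factors. Its logarithmic differential is thus holomorphic and single-valued, so its total change of argument along $\partial\Omega$ is zero. The winding numbers of the functions $\ell\circ\psi_i$ add up to one. Consequently
$$\sum_i\operatorname{wind}_{\mathbb T}\det W_i=-k-\sum_i(\operatorname{tr}M_i+mj),$$
and $\sum d_i\le k+(2j+1)Nm$.

Apply Lemma 2, undo the scaling, and let $r$ increase to $r_\infty$. This gives
$$r_J\ge(1-\varepsilon)(1-\eta^2)\,r_\infty\qquad\text{for }J\ge(2j+1)N.\tag{17}$$
Taking $\varepsilon=s^{-j/2}$ proves the first assertion for large $J$. Enlarging $C$ covers the remaining $J$.

For $\Omega_\delta$ take $\psi_i=(a_i+t\zeta b_i)/\sqrt{1+t^2}$, $s=\delta^{-1/5}$ and $\ell=b_1^*z$. In Step 3 use the coordinate $\delta\,a_1^*z/b_1^*z$. For small $\delta$ the enlarged discs are disjoint, $s\ge2$ and $N\le1/\delta$. The constants above come from a fixed number of Cauchy and mean value estimates, sums over $N$ discs, and comparisons between these coordinates. Each is at most $\delta^{-c}$ with $c$ absolute. With $\varepsilon=\delta/2$, an absolute value of $j$ therefore meets the smallness assumptions and gives $\eta^2\le\delta/2$. Now (17) proves the second assertion with $c_0=2j+1$. ∎

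### 3.5 Supporting theorems

**Lemma 6.** *In the setting of (7), for small $\delta$, there are $\mathcal M$ and $P$ satisfying (8) with $\dim\mathcal M\le n$. For $\mathbb F=\mathbb R$ they are invariant under conjugation.*

**Proof.** First let $\mathbb F=\mathbb C$, or let all poles be real. Among subspaces $\mathcal M=\bigoplus\mathcal M_i$ of dimension $k$ defined over $\mathbb F$, maximize $|\det\Xi|_{\mathcal M}|$, computed in orthonormal bases. The maximum is positive because $\Xi$ is onto. Put $P=(\Xi|_{\mathcal M})^{-1}\Xi$.

Replace a unit basis vector $v\in\mathcal M_i$ by a unit vector $h\in\mathcal H_l$. This multiplies the determinant by $v^*Ph$, and orthonormalizing the new basis cannot decrease its modulus. Hence $\|P_{il}\|\le1$ for all $i,l$. In particular $P_{ii}$ is a contractive projection, so it is orthogonal. This proves (8).

In the remaining case, conjugation acts on $\mathcal H$ by conjugating entries and exchanging the blocks of conjugate poles. Among conjugation-invariant subspaces $\mathcal M=\bigoplus\mathcal M_i$ of any dimension, maximize
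$$g^{-\dim\mathcal M}\det S,\qquad S=\Xi\Pi\Xi^*,$$
where $\Pi=\bigoplus\Pi_i$. The maximum is positive. Put
$$P=\Pi+\Pi\Xi^*S^{-1}\Xi(I-\Pi).$$
This is a projection onto $\mathcal M$ with $\Xi P=\Xi$. In the following variations, vectors at real poles are real, and each change at a nonreal pole is accompanied by its conjugate.

Adding a unit vector $h\in\mathcal H_l\ominus\mathcal M_l$ multiplies $\det S$ by at least $1+\|Ph\|^2$, and raises the dimension by at most two. Hence $\|Ph\|\le g$. Rotating $v\in\mathcal M_i$ towards $h\in\mathcal H_i\ominus\mathcal M_i$ gives $\operatorname{Re}v^*\Xi^*S^{-1}\Xi h=0$. At a nonreal pole we may also use $\mathrm ih$. Hence $P_{ii}=\Pi_i$, and (8) holds.

Let $\Pi_0$ be the orthogonal projection onto $\mathcal M\cap\ker\Xi$. Removing the $d\in\{1,2\}$ orthonormal columns of a matrix $Z$ from $\mathcal M$ multiplies $\det S$ by $\det(Z^*\Pi_0Z)$. For removals that preserve the block structure and the symmetry, maximality gives
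$$\det(Z^*\Pi_0Z)\le g^{-d}.\tag{18}$$

Suppose that $\dim\mathcal M>n$. Then $Xh=0$ for some nonzero self-conjugate $h\in\mathcal M$. Normalize it so that $\|h_i\|=\max_l\|h_l\|=1$. By (7), $\nu(z)=tPT(z)h$ lies in $\mathcal M\cap\ker\Xi$. For unit $z$,
$$\nu(z)_l=(b_l^*z)h_l+O(\delta),\qquad\|\nu(z)\|^2\le N+O(\delta).$$

If $\lambda_i$ is real, taking $z=b_i$ gives $\|\Pi_0h_i\|^2\ge1/N-O(\delta)$. This contradicts (18), since $g\ge2N$.

Otherwise let $Z$ consist of $h_i$ and its conjugate. The $2\times2$ matrix $Z^*[\nu(\bar a_i)\ \ \nu(a_i)]$ is, up to $O(\delta)$, diagonal with entries of modulus at least $\sigma$. The Cauchy–Schwarz inequality for exterior products gives
$$\det(Z^*\Pi_0Z)\ge\sigma^4/N^2-O(\delta)>g^{-2},$$
which again contradicts (18). ∎

**Lemma 7.** *Let $\delta$ be small, let $z=a_i+t\zeta b_i$ with $|\zeta|=1$, and suppose that $\Lambda(z)v=PYw$. Then*
$$\|XVv\|\le\Big(\sqrt{1+(gN+\tfrac12)^2}+O(\delta)\Big)\|w\|.$$
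*If $w=0$ then $v=0$. This last assertion persists when all $U_l$ in $T$ and $V$ are multiplied by $\theta\in[0,1]$.*

**Proof.** Write $G=G_i$ and $\Gamma=\Gamma_i$, and let $\perp$ mark components orthogonal to $\mathcal M$. Put
$$h=Vv,\quad d=T(z)h-Yw,\quad q=U_ih_i+Y_iw,\quad q'=\Pi_iq,\quad u=G^*\Gamma q',$$
$$\mu=\|u\|+\|q^\perp\|+\|w\|,\qquad\omega=\sum_{l\ne i}\|v_l\|.$$
Then $Pd=0$ and $d_i=\zeta h_i-q$.

The sum in (9) is orthogonal to $\mathcal M_l$. Hence $h_i^\perp=O(\delta\omega)$ and
$$\Pi_iU_iv_i=q'-\Pi_iY_iw+O(\delta\omega).$$
For $l\ne i$ it follows that $h_l=O(\omega+\delta\mu)$. Since $T_l(z)=t^{-1}(b_l^*a_i)I+O(1)$, we obtain
$$d_l=t^{-1}(b_l^*a_i)v_l+P_{il}^*\Gamma(q'-\Pi_iY_iw)-Y_lw+O(\omega+\delta\mu).\tag{19}$$
Thus $d^\perp=O(\mu+\omega)$. Since $Pd=0$, also $d=O(\mu+\omega)$. Now (19) gives $\omega=O(\delta)(\mu+\omega)$, so $\omega=O(\delta\mu)$.

The $i$-th row of $Pd=0$ reads $\zeta v_i=q'-\sum_{l\ne i}P_{il}d_l$. Insert (19), using $P_{il}v_l=0$ and $GG^*\Gamma=I-\Gamma$. This yields
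$$\zeta v_i=\Gamma q'+Gp,\qquad p=(Y_lw)_{l\ne i}+G^*\Gamma\Pi_iY_iw+O(\delta\mu).$$
Since $q'=\Gamma q'+Gu$, we have $\|q'\|^2\ge\|\Gamma q'\|^2+2\|u\|^2$. Therefore
$$\|v_i\|^2=\|\Gamma q'\|^2+2\operatorname{Re}u^*p+\|Gp\|^2\le\|q'\|^2-\|u\|^2+\|p\|_G^2,\tag{20}$$
where $\|p\|_G^2=\|p\|^2+\|Gp\|^2$.

The first term of $p$ has $G$-norm at most
$$\sqrt{N-1+g^2(N-1)^2}\,\|w\|\le\big(g(N-1)+\tfrac12\big)\|w\|.$$
The second has $G$-norm at most $\|w\|$, because $\|G^*\Gamma y\|_G^2=y^*(I-\Gamma)y$. So $\|p\|_G\le(gN+\frac12)\|w\|+O(\delta\mu)$.

By (3), for some $\epsilon_0>0$,
$$\epsilon_0\|h_i\|^2+\|q\|^2+\|X_ih_i\|^2\le\|h_i\|^2+\|w\|^2.$$
Combining this with (20) gives
$$\epsilon_0\|h_i\|^2+\|X_ih_i\|^2+\|q^\perp\|^2+\|u\|^2\le\big(1+(gN+\tfrac12)^2\big)\|w\|^2+O(\delta\mu^2).$$
For small $\delta$, independently of $\epsilon_0$, this implies $\mu=O(\|w\|)$. It then gives the stated bound for $X_ih_i$, and the other blocks contribute only $O(\delta\|w\|)$.

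If $w=0$, we get $\mu=\omega=0$ and $h_i=0$, so $v=0$. For $w=0$ the argument uses only (8), (9) and the strict contractivity of the first block columns in (3). These hold also for $\theta U_l$. ∎

**Lemma 8.** *Let $W=[W_1\ W_2]$ be a smooth $n\times n$ function on $\mathbb T$ with $W_1^*W_1=I_m$ and $\|W_2\|\le1-\varepsilon$, where $0<\varepsilon<1$. Put $H=W^*W-\operatorname{diag}(0,I_k)$. There are functions $\Psi$ and $\Theta=[\Theta_1\ \Theta_2]$, of sizes $n\times m$ and $m\times n$, holomorphic in $|\zeta|>1$ including $\infty$ and continuous up to $\mathbb T$, such that:*

(a) *$\Theta=\Psi^*H$ and $y^*Hy\le\|\Theta y\|^2$ on $\mathbb T$, for all $y$;*

(b) *$\Theta_1$ is nonsingular and $\|\Theta_1^{-1}\|\le1$ for $|\zeta|\ge1$;*

(c) *$\|\Psi\|,\|\Theta\|\le2\varepsilon^{-1/2}(1-s^{-2})^{-1/2}$ for $|\zeta|\ge s>1$.*

**Proof.** Let $\mathcal T$ be the Toeplitz operator with symbol $H$ on the Hardy space of nonpositive Fourier modes. With $\Sigma=\operatorname{diag}(I_m,-I_k)$, the Hermitian part of $\Sigma H$ is
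$$\operatorname{diag}(I,\ I-W_2^*W_2)\succeq\varepsilon I.$$
So $\mathcal T$ is invertible. By (F3), $f=\mathcal T^{-1}\begin{bmatrix}I_m\\0\end{bmatrix}$ has absolutely summable coefficients.

By construction, $f^*H$ is $[I\ 0]$ plus strictly negative modes. Thus $f^*Hf$ has only nonpositive modes. Being Hermitian, it is a constant $S$, equal to the upper block of $f(\infty)$. For $c\in\mathbb C^m$,
$$\varepsilon\|fc\|_{L^2}^2\le\operatorname{Re}\langle\Sigma\mathcal Tfc,fc\rangle=c^*Sc.$$
Hence $S\succ0$. Put $\Psi=fS^{-1/2}$ and $\Theta=\Psi^*H$. Then $\Psi^*H\Psi=I$ and $\|\Psi c\|_{L^2}\le\varepsilon^{-1/2}\|c\|$. Since $\|H\|\le2$, point evaluation in the Hardy space gives (c).

At each point of $\mathbb T$, the matrix $H$ has $m$ positive and $k$ negative eigenvalues, and it is positive definite on the range of $\Psi$. It is therefore negative definite on $\ker\Theta$, the $H$-orthogonal complement of that range. Writing $y=\Psi\Theta y+y'$ with $y'\in\ker\Theta$ proves (a).

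Taking $y=(a,0)$ in (a) gives $\|\Theta_1a\|\ge\|a\|$ on $\mathbb T$. Now replace $W_2$ by $\theta W_2$ with $0\le\theta\le1$. By (F3), $\Theta_1$ varies continuously in the uniform norm, and it equals $I$ at $\theta=0$. So $\det\Theta_1$ has winding number zero, and hence no zeros in $|\zeta|\ge1$. The maximum principle gives (b). ∎

### 3.6 Algorithm

For small discs, a nearly optimal right inverse comes from one semidefinite program. Put $N_i=tL(b_i)$ and $D_i=L(a_i)$. Let $r_\star$ be the supremum of the $r$ for which there are $k\times k$ matrices $Z_i$ and $S_i\succeq0$ with
$$\sum_iZ_i=rI,\qquad\begin{bmatrix}N_i\\D_i\end{bmatrix}\begin{bmatrix}N_i\\D_i\end{bmatrix}^*\succeq\begin{bmatrix}S_i+Z_iZ_i^*&0\\0&-S_i\end{bmatrix}.\tag{21}$$
A Schur complement makes these constraints linear.

**Proposition 9.** *For $\Omega=\Omega_\delta$ and small $\delta$, we have $r_\star=(1+O(\delta))\,r_\infty$, uniformly over all systems (1).*

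**Proof.** Use the scaled realization of Section 3.2 and drop the index $i$. Then $NX=\Xi$ and $DX=-\Xi U$. The adjoint of the contraction (3) maps $(\Xi^*y',\,N^*y+D^*y')$ to $(\Xi^*y,\,Y^*\Xi^*y')$. Comparing norms gives the inequality in (21) for $Z=\Xi Y$ and $S=\Xi(I-YY^*)\Xi^*$. By (7), $\sum Z_i=I$. Undoing the scaling gives $r_\star\ge(1-O(\delta))r_\infty$.

Conversely, the inequality in (21) yields a contraction $[C_{pq}]$ with
$$\begin{bmatrix}N&0\\D&S^{1/2}\end{bmatrix}\begin{bmatrix}C_{11}&C_{12}\\C_{21}&C_{22}\end{bmatrix}=\begin{bmatrix}S^{1/2}&Z\\0&0\end{bmatrix}.$$
The function
$$f(\zeta)=\zeta^{-1}\big(C_{12}+C_{11}(\zeta I-C_{21})^{-1}C_{22}\big)\tag{22}$$
has norm at most $1/|\zeta|$ outside the unit disc, and satisfies $(D+\zeta N)f=Z$. Define $R_i(a_i+t\zeta b_i)=f_i(\zeta)/r$. By (5), $R=\sum R_i$ is a right inverse with $\|R\|_\Omega\le(1+O(\delta))/r$. Lemma 2, over $\mathbb C$ and with $J$ large, gives $r_\infty\ge(1-O(\delta))r$. ∎

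Under the assumptions of Theorem 3, the program (21) thus determines $r_1$ within the factor $(gN+1)(1+O(\delta))$. When $r_\star>0$, a feedback is obtained as follows.

**Algorithm (PD feedback for small discs).**

1. Compute $Q_1,Q_2$ and solve (21) to relative accuracy $\delta$.
2. Form $R$ from (22), averaging it with its conjugate if $\mathbb F=\mathbb R$.
3. Scale and realize the partial fractions as in Section 3.2.
4. Choose $\mathcal M$ and $P$ as in Lemma 6, and form $\widetilde R$ by (9) and (10).
5. Compute $K$ and then $F_0,F_1$ as in Lemma 2.

Step 4 uses an exact maximizer, and we make no claim about its running time.

## 4 Examples

**Example 1 (order $N$ is necessary).** Take $m$ double integrators, $\dot x_1=x_2$ and $\dot x_2=u$ with $x_1,x_2\in\mathbb F^m$. Then $k=m$ and $L(z)=[\alpha I\ \ {-\beta I}]$. Let $\Omega=\Omega_\delta$.

There are isometries $X_i$ with $L(z)X_i=(b_i^*z)I$. The right inverse
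$$R(z)=\frac1N\sum_i\frac{X_i}{b_i^*z}$$
has $\|R\|_\Omega\le1/(N\delta)+O(1)$. By Lemma 2 over $\mathbb C$, $r_\infty\ge N\delta(1-O(\delta))$.

Now suppose that a feedback (2) has radius greater than $r>0$, and form its right inverse as in Lemma 1. All minors of this right inverse have the closed-loop determinant as a denominator. So the McMillan degrees of its partial fractions $R_i$ add up to at most $(J+1)m$.

The constant matrix $LR_i=L(b_i)R_i(b_i)$ has rank at most the McMillan degree of $R_i$. By (5) and (6), its norm is at most $\delta(1+O(\delta))/r$. Taking traces in $\sum LR_i=I_m$ gives $r\le(J+1)\delta(1+O(\delta))$. Hence
$$\frac{r_J}{r_\infty}\le\frac{J+1}{N}\,(1+O(\delta)).$$
So the factor $N+1$ in Theorem 3 cannot be replaced by a number below $N/2$. The count $c_0N$ in Theorem 5 also has the right order.

**Example 2 (the derivative is necessary).** In Example 1 take $m=1$ and $\mathfrak L=\{0\}$, so that $\Omega=\{|\lambda|<t\}$. Suppose that a proportional feedback $u=F_0x$ puts both poles in $\Omega$. Then $tI-A-BF_0$ has determinant of modulus at most $4t^2$ and norm at least $1$. The radius is therefore at most $4t^2$.

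On the other hand, the right inverse of Example 1 and Lemma 2 give $r_1\ge\delta(1-O(\delta))$. Proportional feedback alone thus admits no factor independent of $\delta$.

## 5 Conclusions

For finite unions of separated analytic Jordan domains, the number of state derivatives needed to approach the best dynamic robustness is bounded in terms of the region and the accuracy alone. A relative loss $\varepsilon$ requires $O(\log(1/\varepsilon))$ derivatives, however large or ill-conditioned the system is. A single derivative already gives a system-independent factor for small discs around prescribed poles, and for bounded convex regions with positively curved analytic boundary. For $N$ discs the best such factor is of order $N$ when the feedback is complex or the centres are real.

These results concern complex perturbations of $E$ and $A$, with unrestricted gains. We have not determined whether one derivative gives a constant factor for every region of Theorem 5, or whether the dependence on $\sigma$ in Theorem 3 is needed. Regions with corners also remain open.
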